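# Extended Trust-Region Problems: Limits to Certifying Exact Copositive Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze, Jeyakumar and Li proved that the copositive relaxation of a quadratic problem with two quadratic and several linear constraints is exact if a certain set $\Omega\subset\mathbb R^4$ is closed and convex. We determine how far such conditions can be made verifiable. Consider rational data satisfying their definiteness assumption, which is automatic when one constraint is a ball. We show that deciding exactness is NP-complete for the Lagrangian relaxation and $\Delta_2^p$-complete for the copositive relaxation, while deciding the geometric condition is $\Pi_2^p$-complete. One ball suffices for these lower bounds. Every weaker condition that still guarantees exactness is NP-hard, and it is $\Pi_2^p$-hard if it does not depend on the radius. We also determine the limit of the semidefinite hierarchy proposed for this relaxation. It is the whole copositive cone if and only if there are at most three linear constraints. For feasible problems under the definiteness assumption, the resulting bounds nevertheless converge.

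## 1 Introduction

We are concerned with the extended trust-region problem

$$
\mathrm{(P)}\qquad
\begin{array}{ll}
\min & f_0(x)=x^\top Q_0x+2q_0^\top x\\
\text{subject to} & f_1(x)=x^\top Q_1x+2q_1^\top x-1\le0,\\
& f_2(x)=\|Ax-a\|^2-1\le0,\\
& Bx\le b,
\end{array}
$$

in which $x\in\mathbb R^n$, the matrices $Q_0,Q_1$ are symmetric, and $B$ has $p$ rows. If the quadratic constraints reduce to a single inequality $\|x\|^2\le R$, we speak of a *one-ball problem*.

A one-ball problem without linear constraints has no Lagrangian duality gap. One cut or a second ball can open a gap, and many sufficient conditions are known to exclude it; see [17, 20, 29]. For two balls and no cuts, Ai and Zhang [1] give a necessary and sufficient condition.

Building on [7], Bomze, Jeyakumar and Li [8] introduced a stronger, copositive relaxation of (P). It is exact under a *geometric condition*: the joint range of the objective and constraint functions, enlarged by $\mathbb R^4_+$, should be closed and convex. They establish this convexity for $Z$-matrix data, give a linear programming test for Lagrangian exactness, and propose hierarchies for computing the copositive bound. Related convexity assumptions were studied in [9]. This leaves open whether the geometric condition, or some weakening of it, can be checked in general, and whether the verifiable conditions extend to a characterization.

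The published lower bounds that we know for such questions stop at NP-hardness and use an unbounded number of quadratic functions. Ramana and Goldman [24] treat convexity of the image of a quadratic map (see also [13]), and Delorme and Poljak [11] treat exactness of the max-cut relaxation. On the algorithmic side, systems with a fixed number of quadratic constraints are tractable [2, 6, 15].

Our contributions are the following.

- We classify the recognition problems under the definiteness assumption (D) of Section 3. Lagrangian exactness is NP-complete, copositive exactness is $\Delta_2^p$-complete, and the geometric condition is $\Pi_2^p$-complete. Thus polynomially many copositivity tests decide exactness, but they cannot decide the sufficient condition for it unless the polynomial hierarchy collapses. The $\Pi_2^p$ lower bound applies to every radius-independent weakening that still implies exactness. It also applies when the $Z$-matrix hypothesis of [8] is dropped for the objective alone.

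- We find the limit of the semidefinite hierarchy in [8, Section 6]. That hierarchy is stated there to exhaust the copositive cone up to closure, and we show that this is true exactly when $p\le3$. The description of the limit also shows that the bounds for feasible problems (P) do converge under (D).

Section 2 collects the tools. Section 3 states the classification and proves the upper bounds. Sections 4 and 5 prove the lower bounds, and Section 6 treats the hierarchy.

## 2 Preliminaries

We write $[m:n]=\{m,\dots,n\}$ and $t_+=\max\{t,0\}$. Inequalities and positive parts of vectors are taken componentwise, $\oplus$ is the direct sum of matrices, and s.o.s. stands for "sum of squares of polynomials". We use Finsler's lemma in this form: if $U\succeq O$ and $T$ is positive definite on $\ker U$, then $T+\tau U\succ O$ for all large $\tau$.

In complexity statements the data are rational and written in binary, $L$ is the input length, and reductions are polynomial-time many-one reductions. Recall that $\Delta_2^p=\mathrm P^{\mathrm{NP}}$ and $\Pi_2^p=\mathrm{coNP}^{\mathrm{NP}}$. As copositivity is coNP-complete [21], the oracle may be taken to be a copositivity test. We use three standard facts.

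- **(C1)** Deciding a sentence $\forall\xi\,\exists\zeta\,\varphi(\xi,\zeta)$, with $\varphi$ a Boolean formula in conjunctive normal form, is $\Pi_2^p$-complete [28].
- **(C2)** It is $\Delta_2^p$-complete to decide whether a formula $\varphi(\xi_1,\dots,\xi_k)$ is satisfiable and has $\xi_k=1$ in its lexicographically greatest satisfying assignment [18].
- **(C3)** Under the exponential time hypothesis (ETH), 3-SAT with $m$ variables and $c$ clauses cannot be solved in time $2^{o(m+c)}$ [16].

We also use three facts on integer polynomials in a *fixed* number of variables, written in dense form.

- **(R1)** Quantifiers can be eliminated from a first-order formula over $\mathbb R$ in time polynomial in its length [3].
- **(R2)** If finitely many polynomials of degree at most $d$ and coefficient length at most $\tau$ are simultaneously positive at some point, then they are so at a rational point of length $\tau d^{O(1)}$ [3, Theorem 4.1.2].
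- **(R3)** Real roots of nonzero univariate polynomials with these bounds have absolute value at most $2^{\tau+1}$. Two distinct such roots differ by at least $2^{-\mathrm{poly}(d,\tau)}$ [4, Chapter 10].

Our constructions exploit convexity in squared variables, a device familiar from [5].

**Lemma 2.1.** *The function $\kappa(\rho,\pi)=(\sqrt\rho-\sqrt\pi)_+^2$ on $\mathbb R_+^2$ satisfies*

$$
\kappa(\rho,\pi)=\sup_{0\le\theta<1}\Big\{\theta\rho-\frac{\theta}{1-\theta}\,\pi\Big\}.
$$

*In particular, it is convex, and nonincreasing in $\pi$.*

**Proof.** The expression in braces is concave in $\theta$. If $\rho\le\pi$, its maximum is at $\theta=0$. Otherwise take $1-\theta=\sqrt{\pi/\rho}$, or let $\theta\to1$ if $\pi=0$. □

## 3 Relaxations and their recognition problems

In [8] the linear constraints are written as $\|Bx+s-b\|^2\le0$ with $s\ge0$. Minimizing over $s$ gives the continuously differentiable function

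$$
f_3(x)=\|(Bx-b)_+\|^2 .
$$

With $F=(f_0,f_1,f_2,f_3)$, the set in the geometric condition [8, Theorem 4.1] is therefore

$$
\Omega=F(\mathbb R^n)+\mathbb R^4_+ .
$$

By [8, Section 3], the copositive relaxation has the same value as the semi-Lagrangian dual:

$$
z^*_{\rm COP}=\sup_{u\in\mathbb R^3_+}\ \inf_x\ \{f_0(x)+u_1f_1(x)+u_2f_2(x)+u_3f_3(x)\}. \tag{1}
$$

The Lagrangian dual of [8] also relaxes $s\ge0$, with a multiplier $v$. Minimizing over $s$ and letting $u_3\to\infty$ gives

$$
z^*_{\rm LD}=\sup_{u\in\mathbb R^2_+,\,v\in\mathbb R^p_+}\Theta(u,v),\qquad
\Theta(u,v)=\inf_x\{f_0+u_1f_1+u_2f_2+v^\top(Bx-b)\}.
$$

If $z^*$ is the value of (P), then $z^*_{\rm LD}\le z^*_{\rm COP}\le z^*$. A relaxation is *exact* if (P) is feasible and the value of the relaxation is $z^*$.

The definiteness assumption of [8, Proposition 4.2] is

$$
\tau_0Q_0+\tau_1Q_1+\tau_2A^\top A\succ O\quad\text{for some }\tau\in\mathbb R^3_+. \tag{D}
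$$

It holds whenever one constraint is a ball, and (R1) tests it in polynomial time through the leading principal minors. Under (D), the sets $\{x:F(x)\le r\}$ are compact and $\Omega$ is closed. Moreover, the set

$$
U=\{u\in\mathbb R^2_+:H_u:=Q_0+u_1Q_1+u_2A^\top A\succ O\}
$$

is nonempty: divide by $\tau_0$, or take a large multiple of $(\tau_1,\tau_2)$ if $\tau_0=0$.

For one-ball problems we have $f_2=-1$, and we rescale $f_1$ to $\|x\|^2-R$. This affects neither the optimal values nor the convexity of $\Omega$. Changing $R$ then translates $\Omega$, so the geometric condition does not depend on the radius.

We consider four questions:

- **LAG:** Is the Lagrangian relaxation exact?
- **COP:** Is the copositive relaxation exact?
- **GEO:** Is $\Omega$ convex?
- **ALL:** For a one-ball problem, is the copositive relaxation exact for every $R$ at which the problem is feasible?

**Theorem 3.1.** *For rational instances satisfying (D), LAG is NP-complete, COP is $\Delta_2^p$-complete, and GEO and ALL are $\Pi_2^p$-complete. All lower bounds hold for one-ball problems. Each question can be decided in time $2^{O(p)}L^{O(1)}$, and under ETH none can be decided in time $2^{o(p)}L^{O(1)}$.*

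### Upper bounds

Assume (D), and put $\Gamma=\operatorname{cl}\operatorname{conv}\Omega$ and $e_0=(1,0,0,0)$. The first lemma is the separation argument of [8], applied to $\Gamma$.

**Lemma 3.1.** *If (P) is feasible, then $z^*=\min\{\mu:\mu e_0\in\Omega\}$ and $z^*_{\rm COP}=\min\{\mu:\mu e_0\in\Gamma\}$.*

**Proof.** The first formula follows from the definitions and compactness. Let $\gamma=\inf\{\mu:\mu e_0\in\Gamma\}$. From (1) and $U\ne\emptyset$ we get $-\infty<z^*_{\rm COP}\le\gamma\le z^*$. Hence $\gamma e_0\in\Gamma$.

For $\mu<\gamma$, strict separation gives $w$ with $\inf_{r\in\Gamma}w^\top r>w_0\mu$. Here $w\ge0$ because $\Gamma+\mathbb R^4_+=\Gamma$, and inserting $r=\gamma e_0$ shows $w_0>0$. Dividing by $w_0$ yields $z^*_{\rm COP}>\mu$. □

Call a set $Z\subset\mathbb R^k$ associated with the instance, with $k$ fixed, *piecewise short* if $Z=\bigcup_\lambda Z_\lambda$, where the labels $\lambda$ have length $O(p+\log L)$ and a quantifier-free formula for $Z_\lambda$ can be computed from the instance and $\lambda$ in polynomial time. Membership of a rational point in such a set is in NP.

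The next proof uses the method of Grigoriev and Pasechnik [15]: perturb the data to bound the corank of the stationarity equations, and solve these by Cramer's rule.

**Lemma 3.2.** *The sets $\Omega$ and $\Gamma$ are piecewise short. For feasible instances, so is $(-\infty,z^*_{\rm LD}]$.*

**Proof.** For $I\subseteq[1:p]$, obtain $F_I$ from $F$ by replacing $f_3$ with $\sum_{j\in I}(Bx-b)_j^2$. If $I$ equals $I(x):=\{j:(Bx-b)_j>0\}$, then $F$ and $F_I$ have the same value and derivative at $x$.

Let $D=\operatorname{Diag}(1,\dots,n)$. Define $F^\varepsilon$ and $F_I^\varepsilon$ by adding $\varepsilon x^\top D^ix$ to component $i$, for $i\in[0:3]$. The equation $\nabla(w^\top F_I^\varepsilon)(x)=0$ is a linear system

$$
\sum_{i=0}^3w_i(Q_{i,I}+\varepsilon D^i)\,x=h_I(w), \tag{2}
$$

where the $Q_{i,I}$ are the matrices of the quadratic parts of $F_I$, and $h_I$ is linear.

We claim that, for all but finitely many $\varepsilon$, the matrix in (2) has corank at most $3$ for all $I$ and all $w\ne0$. Fix $I$. The pairs $(\delta,[w])\in\mathbb C\times\mathbb P^3(\mathbb C)$ for which $\sum_iw_i(\delta Q_{i,I}+D^i)$ has corank at least $4$ form a Zariski closed set. Its projection to $\mathbb C$ is Zariski closed, since projective space is complete. The projection omits $\delta=0$, because a nonzero polynomial of degree at most three has at most three roots. It is therefore finite, and $\delta=1/\varepsilon$ gives the claim.

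A label is a triple $\lambda=(I,J,J')$ with $J,J'\subseteq[1:n]$ and $|J|=|J'|\le3$. Suppose that deleting rows $J$ and columns $J'$ in (2) leaves a nonsingular matrix. Then the remaining equations and $x_{J'}=\xi$ determine a point $x_\lambda(w,\varepsilon,\xi)$. This is a rational function of at most eight variables, and its determinants can be expanded in polynomial time by interpolation. Put

$$
\Omega_\lambda=\operatorname{cl}\{r:\ \exists(w,\varepsilon,\xi)\text{ with }x_\lambda\text{ defined},\ I(x_\lambda)=I,\ F_I(x_\lambda)\le r\}.
$$

By (R1), a formula for $\Omega_\lambda$ can be computed in polynomial time. Since $\Omega$ is closed, $\Omega_\lambda\subseteq\Omega$.

Conversely, fix $\bar x$ and a nonexceptional $\varepsilon>0$. As $F\le F^\varepsilon$, the set $\{x:F^\varepsilon(x)\le F^\varepsilon(\bar x)\}$ is compact. Let $x$ minimize the sum of the components of $F^\varepsilon$ on it. No direction at $x$ decreases all four components, so Gordan's theorem gives $w\ne0$ satisfying (2) with $I=I(x)$. By the claim, $x=x_\lambda(w,\varepsilon,x_{J'})$ for some label. Since $F(x)\le F^\varepsilon(\bar x)$, we obtain $F^\varepsilon(\bar x)+\mathbb R^4_+\subseteq\bigcup_\lambda\Omega_\lambda$. This finite union is closed, and letting $\varepsilon\to0$ proves that it equals $\Omega$.

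For each five-tuple of labels, take the closure of the set of convex combinations of five points, one from each piece. By Carathéodory's theorem these sets have union $\Gamma$, and (R1) applies to each of them.

Finally, $\Theta$ is concave, is finite on $U\times\mathbb R^p_+$, and equals $-\infty$ unless $H_u\succeq O$. Its supremum may therefore be taken over $U\times\mathbb R^p_+$. For $u\in U$, maximization over $v$ is dual to a feasible strictly convex quadratic program. Some optimal $v$ is supported on a set $I$ of linearly independent active rows. The stationarity equations together with $B_Ix=b_I$ are nonsingular, so they determine this $v$ as a rational function $v_I(u)$. Hence $(-\infty,z^*_{\rm LD}]$ is the union, over independent sets $I$, of

$$
\operatorname{cl}\{\mu:\exists u\in U,\ v_I(u)\ge0,\ \mu\le\Theta(u,v_I(u))\}.
$$

Again (R1) applies. □

**Proof of the upper bounds in Theorem 3.1.** For LAG, guess a piece of $\Omega$ and one of the sets in the last display. Use (R1) to check that $\mu e_0$ lies in the former for some $\mu$ in the latter.

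For COP, first test feasibility with one NP query. By Lemmas 3.1 and 3.2, each of $z^*$ and $z^*_{\rm COP}$ is the least element of a set given by a quantifier-free formula of polynomial length. Each is therefore a root of a nonzero polynomial of polynomial length. By (R3), the two values are bounded by $2^{\mathrm{poly}(L)}$ in absolute value, and they are either equal or at least $2^{-\mathrm{poly}(L)}$ apart. The questions "$z^*\le\mu$?" and "$z^*_{\rm COP}\le\mu$?" are in NP, so bisection decides equality.

GEO fails exactly when $\Gamma\setminus\Omega\ne\emptyset$. In that case $\Gamma\setminus\Omega$ contains an open set, because $\Gamma+\mathbb R^4_+=\Gamma$ and $\Omega$ is closed. Choose a point of this open set at which none of the nonzero polynomials describing the pieces vanishes. By (R2), a rational point of polynomial length gives all these polynomials the same signs, and so also lies in $\Gamma\setminus\Omega$. Such a point can be guessed and then checked with two NP queries. Thus GEO is in $\Pi_2^p$.

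For a one-ball problem, the projection of $\Omega$ onto the last three coordinates is closed and convex. Hence $(\mu,t,0,0)\in\Gamma$ implies feasibility at squared radius $R+t$. By Lemma 3.1, ALL fails exactly when $\Gamma\setminus\Omega$ contains a point of this form. The preceding argument applies within this plane.

Listing all pieces produces formulas of length $2^{O(p)}L^{O(1)}$ in a fixed number of variables. The time bound follows from (R1). □

## 4 Hardness of conditions for tightness

Convexity of $\Omega$ concerns every level of violation of the linear constraints. A reduction must therefore control $F$ on the whole space, including infeasible points. We construct a family for which this is possible.

Let $\alpha\in\mathbb R^N$ have positive entries, put $W=\|\alpha\|^2$, and let $V$ be the vertex set of the box $[-\alpha,\alpha]$. Given a matrix $G$ and a vector $g\ge0$, define

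$$
S=\{t\ge0:\ t\le\alpha^\top v\ \text{ and }\ Gv\le tg\ \text{ for some }v\in V\}\subseteq[0,W].
$$

Call $(\alpha,G,g)$ *admissible* if $0,W\in S$. Only the vertex $\alpha$ can give $W\in S$, so admissibility implies $G\alpha\le Wg$.

### The geometric condition for one ball

For an admissible triple, consider the one-ball problem

$$
(\mathrm P_R)\qquad
\begin{array}{ll}
\min & -2\|x\|^2-y^2\\
\text{subject to} & \|x\|^2+y^2\le R,\\
& -\alpha\le x\le\alpha,\quad 0\le y\le\alpha^\top x,\quad Gx\le yg .
\end{array}
$$

The origin is always feasible.

**Proposition 4.1.**

*(a) If $S=[0,W]$, then $\Omega$ is convex.*

*(b) If $t\in[0,W]$ and $R=W+t^2$, then $z^*_{\rm COP}=-W-R$, and the copositive relaxation is exact if and only if $t\in S$.*

**Proof.** Put $\rho=\|x\|^2$ and $\eta=y^2$. The box constraints contribute the squared distance from $x$ to the box to $f_3$. This is at least $\kappa(\rho,W)$. The constraints $0\le y\le\alpha^\top x$ contribute at least $\kappa(\eta,W\rho)$, by the Cauchy–Schwarz inequality. Hence

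$$
f_3(x,y)\ge\kappa(\rho,W)+\kappa(\eta,W\rho). \tag{3}
$$

(a) Given $\rho,\eta\ge0$, put $c=\sqrt{\rho/W}$ and $y=\sqrt\eta$. We claim that some $v\in V$ and $x=cv$ satisfy

$$
Gx\le yg,\qquad (y-\alpha^\top x)_+=(y-cW)_+ . \tag{4}
$$

If $y<cW$, take a vertex witnessing $y/c\in S$. If $y\ge cW$, take $v=\alpha$ and use $Gx\le cWg\le yg$.

This point has $\|x\|^2=\rho$. Its box violation is $(c-1)_+^2W=\kappa(\rho,W)$, and $cW=\sqrt{W\rho}$. So it attains equality in (3), and

$$
\Omega=\big\{\big(-2\rho-\eta,\ \rho+\eta-R,\ -1,\ \kappa(\rho,W)+\kappa(\eta,W\rho)\big):\rho,\eta\ge0\big\}+\mathbb R^4_+ .
$$

Every component is convex in $(\rho,\eta)$, so $\Omega$ is convex.

(b) For $0<\theta<1$, Lemma 2.1 and (3) give

$$
f_0+f_1+\theta^{-1}f_3\ge-R-\frac W{1-\theta}.
$$

Letting $\theta\to0$ shows $z^*_{\rm COP}\ge-W-R$. The points witnessing $0,W\in S$ satisfy the linear constraints. Averaging their images with weights $1-t^2/W^2$ and $t^2/W^2$ gives $(-W-R,0,-1,0)$. Hence $z^*_{\rm COP}=-W-R$.

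At a feasible point, $f_0=-\rho-(\rho+\eta)\ge-W-R$. Equality holds exactly when $x\in V$ and $y=t$. Such a feasible point exists exactly when $t\in S$. □

We now encode a quantified formula in $S$. Reading the universal variables as the digits of an integer is a standard idea; compare [14, 28].

**Lemma 4.1.** *From a sentence as in (C1), one can compute in polynomial time an admissible rational triple with the following property. If the sentence is true, then $S=[0,W]$. If it is false, then $S$ misses a rational point of $[0,W]$. When there are no universal variables, this point can be specified in advance.*

**Proof.** Introduce two new universal variables $\xi_0,\xi_1$, and append the literals $\neg\xi_0$ and $\xi_1$ to every clause. This preserves the truth value, and now both the all-false and the all-true assignment satisfy $\varphi$. After adding an unused variable if necessary, the universal variables are $\xi_0,\dots,\xi_{k-1}$ with $k$ even. Let $m$ be the number of existential variables, and put $K=(m+1)^2>2m$.

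The vector $x$ has the following coordinates:

- a distinguished coordinate $x_0$, with $\alpha_0=(m+1)2^{k/2}$;
- one coordinate for $\xi_i$ if $i$ is even and two if $i$ is odd, each with $\alpha$-entry $(m+1)2^{\lfloor i/2\rfloor}$;
- one coordinate for each existential variable, with $\alpha$-entry $1$.

The squared entries belonging to $\xi_i$ sum to $K2^i$. Write $\sigma_l=x_l/\alpha_l$. The system $Gx\le yg$ consists of $\sigma_0\ge0$, the equality of duplicated coordinates, the inequality

$$
\sum_{\text{literals}}\pm\sigma_l\ \ge\ (2-\ell)\,\sigma_0 \tag{5}
$$

for each clause with $\ell$ literals (minus signs mark negated variables), and

$$
\alpha^\top x-3K\sigma_0\le y. \tag{6}
$$

Only (6) involves $y$, and $g\ge0$.

Read $\sigma_l=1$ as "true". The vertices satisfying the rows other than (6) are exactly the satisfying assignments, with $\sigma_0=1$. If such a vertex $v$ has $j=\sum_i2^i\xi_i$, then

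$$
\alpha^\top v=K(2j+1)+e,\qquad |e|\le m<K/2 .
$$

It contributes the nonnegative part of $[\alpha^\top v-3K,\ \alpha^\top v]$ to $S$. With $t_j=K(2j-\tfrac12)$ we have

$$
[t_j-K,\ t_j+K]\subseteq[\alpha^\top v-3K,\ \alpha^\top v]\subseteq(t_{j-1},\ t_{j+1}). \tag{7}
$$

The all-false assignment gives $0\in S$, and the all-true assignment gives $W\in S$.

If the sentence is true, every $j\in[0:2^k-1]$ occurs. The left-hand intervals in (7) then cover $[0,t_{2^k-1}]$, and the interval of the all-true assignment covers $[t_{2^k-1},W]$. If the sentence is false, some $j\ge1$ does not occur, and (7) gives $t_j\in[0,W]\setminus S$. If originally there were no universal variables, then $k=2$ and only $j=1$ can be missing. □

**Theorem 4.1.** *GEO and ALL are $\Pi_2^p$-hard for one-ball problems with objective $-2\|x\|^2-y^2$.*

*More generally, let $\mathcal C$ be a class of feasible rational one-ball instances. Suppose that $\mathcal C$ contains all those with convex $\Omega$, and that the copositive relaxation is exact on $\mathcal C$. Then membership in $\mathcal C$ is NP-hard. If membership of a feasible instance does not depend on its radius, it is $\Pi_2^p$-hard.*

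**Proof.** Apply Lemma 4.1. For a true sentence, Proposition 4.1(a) shows that $\Omega$ is convex. So $(\mathrm P_R)$ has an exact relaxation for every $R>0$, and it belongs to $\mathcal C$ for every rational $R>0$. For a false sentence, Proposition 4.1(b) gives a rational $R$ with a gap. Then $\Omega$ is not convex, and this instance is outside $\mathcal C$. Mapping the sentence to $(\mathrm P_1)$ proves the three $\Pi_2^p$-hardness claims.

For NP-hardness, start from a 3-SAT formula and use $R=W+t_1^2$. □

The last reduction has $p=O(m+c)$ for a formula with $m$ variables and $c$ clauses. By (C3), it also proves the ETH bounds for COP, GEO and ALL.

**Example 4.1 (Exactness can alternate exponentially often).** Use the coordinates above with $k$ even, $m=0$, and the single clause $\neg\xi_0\vee\xi_1$. Then $(\mathrm P_R)$ has $3k/2+2$ variables and $O(k)$ linear constraints. For $j\in[1:2^k-1]$, its copositive relaxation is exact at $R=W+t_j^2$ if and only if $j\not\equiv1\pmod4$. The set of radii with a gap therefore has at least $2^{k-2}$ connected components.

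### Beyond $Z$-matrices

Suppose that $B=-I$ and that $q_0,q_1,a,b$ vanish. By [8, Proposition 4.1], $\Omega$ is convex if $Q_0$, $Q_1$ and $A^\top A$ are $Z$-matrices, that is, have nonpositive off-diagonal entries. Removing this hypothesis from $Q_0$ alone restores the full difficulty.

**Theorem 4.2.** *GEO is $\Pi_2^p$-complete for instances satisfying (D) in which $B=-I$, the vectors $q_0,q_1,a,b$ vanish, and $Q_1$ and $A^\top A$ are diagonal and positive semidefinite.*

**Proof.** Take an admissible triple. Use variables $(x',x'',y,w,s_0,s)$, all constrained to be nonnegative, and abbreviate $x=x'-x''$ and $z=x'+x''$. Put

$$
\begin{aligned}
f_0&=-2\|x\|^2-y^2-w^2+\|z-w\alpha\|^2+(y+s_0-\alpha^\top x)^2+\|Gx+s-yg\|^2,\\
f_1&=2\|x'\|^2+2\|x''\|^2+y^2-1=\|x\|^2+\|z\|^2+y^2-1,\\
f_2&=w^2-1 .
\end{aligned}
$$

The quadratic part of $f_0+3f_1+2f_2$ is positive definite, so (D) holds. By Lemma 4.1 and Section 3, it suffices to show that $\Omega$ is convex if and only if $S=[0,W]$.

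Suppose that $\Omega$ is convex. If $v$ witnesses $t\in S$, take $x=v$, $z=\alpha$, $y=t$, $w=1$, $s_0=\alpha^\top v-t$ and $s=tg-Gv$. This point has image

$$
r(t)=(-2W-t^2-1,\ 2W+t^2-1,\ 0,\ 0).
$$

By admissibility and convexity, $r(t)\in\Omega$ for every $t\in[0,W]$.

A point with $F\le r(t)$ has nonnegative variables, so $|x_i|\le z_i$. It also has $f_0+f_1+f_2+2\le0$, and this expression is $\|z\|^2-\|x\|^2$ plus the three squared residuals in $f_0$. All these terms therefore vanish, and $F=r(t)$. This forces $w=1$, $z=\alpha$, $x\in V$ and $y=t$. Nonnegativity of $s_0$ and $s$ gives $t\in S$.

Now suppose that $S=[0,W]$. For $(\rho,\pi,\eta,\omega,\varepsilon)\in\mathbb R^5_+$ define

$$
\Phi=\begin{pmatrix}
-2\rho-\eta-\omega+(\sqrt\pi-\sqrt{W\omega})^2+\kappa\big(\eta,(\sqrt\varepsilon+\sqrt{W\rho})^2\big)\\
\rho+\pi+\eta-1\\
\omega-1\\
\tfrac14\kappa(\rho,\pi)+\varepsilon
\end{pmatrix}.
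$$

Its components are convex, by Lemma 2.1 and concavity of the geometric mean. We show that $\Omega=\Phi(\mathbb R^5_+)+\mathbb R^4_+$.

Given any point, take $(\rho,\pi,\eta,\omega)=(\|x\|^2,\|z\|^2,y^2,w^2)$ and $\varepsilon=(-y)_+^2+(-s_0)_+^2$. Then $F\ge\Phi$, by the following three estimates.

- The triangle inequality gives $\|z-w\alpha\|\ge|\sqrt\pi-\sqrt{W\omega}|$.
- If $y\ge0$, then $y+s_0-\alpha^\top x\ge\sqrt\eta-\sqrt\varepsilon-\sqrt{W\rho}$. If $y<0$, then $\varepsilon\ge\eta$ and the corresponding $\kappa$-term is zero.
- Since $\min\{x_i',x_i''\}=(z_i-|x_i|)/2$, the variables $x',x''$ contribute at least $\frac14\sum_i(|x_i|-z_i)_+^2\ge\frac14\kappa(\rho,\pi)$ to $f_3$.

Conversely, given the five parameters, choose $(x,y)$ as in (4) and put

$$
z=\sqrt{\pi/W}\,\alpha,\quad w=\sqrt\omega,\quad s=yg-Gx,\quad s_0=\max\{\alpha^\top x-y,\,-\sqrt\varepsilon\}.
$$

Then $y+s_0-\alpha^\top x=(\sqrt\eta-\sqrt{W\rho}-\sqrt\varepsilon)_+$, so the first three components of $F$ and $\Phi$ agree. The variables $x',x''$ contribute exactly $\frac14\kappa(\rho,\pi)$ to $f_3$, the variable $s_0$ contributes at most $\varepsilon$, and the others contribute nothing. Hence $F\le\Phi$. □

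## 5 Hardness of tightness at a given radius

The two results of this section complete the proof of Theorem 3.1.

**Theorem 5.1.** *COP is $\Delta_2^p$-hard for one-ball problems whose linear constraints describe a box.*

**Proof.** Start from (C2). Modify $\varphi$ so that it also accepts the all-false assignment; this does not change the answer. Write it as a circuit of NAND gates, with a binary variable for each gate. For a gate with inputs $\beta,\beta'$ and output $1-\gamma$, use the penalty of [26],

$$
\beta\beta'-2(\beta+\beta')\gamma+3\gamma .
$$

On binary points this is a nonnegative integer, and it vanishes exactly when $\gamma=\beta\beta'$. Put

$$
h=2^k\Big(\sum\text{penalties}+1-\text{output}\Big)-\sum_{i=1}^k2^{k-i}\xi_i ,
$$

replacing any squared variable by the variable itself. The unique binary minimizer of $h$ encodes the greatest satisfying assignment.

Pass affinely from $\{0,1\}^N$ to $\{-1,1\}^N$, with the first coordinate representing $\xi_k$. Then $h$ has degree at most two, is affine in each variable, and is integral on the vertices. Let $\sigma$ be its unique minimizing vertex and put $h^*=h(\sigma)$. We must decide whether $\sigma_1=1$. Consider

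$$
\begin{array}{ll}
\min & f_0=2h(x)+N-\|x\|^2+y(2+x_1-y)\\
\text{subject to} & \|x\|^2+y^2\le N+1,\quad x\in[-1,1]^N,\quad y\in[0,2].
\end{array}
$$

The constant term of $f_0$ is irrelevant to exactness.

At a feasible point, $h(x)\ge h^*$ and

$$
y(2+x_1-y)\ge y-y^2\ge\min\{0,1-y^2\}\ge\|x\|^2-N .
$$

Thus $z^*=2h^*$, attained at $(\sigma,0)$.

Suppose that $\sigma_1=-1$. Averaging the images of $(\sigma,0)$ and $(\sigma,2)$ with weights $\frac34$ and $\frac14$ gives $(2h^*-\frac12,0,-1,0)$. Hence $z^*_{\rm COP}\le z^*-\frac12$.

Suppose that $\sigma_1=1$. The objective is concave in each variable separately, so its minimum over the box is attained at a vertex. The vertex values are $2h(x)$ and $2h(x)+2x_1$. All of them are at least $2h^*$, since $h(x)\ge h^*+1$ for vertices $x\ne\sigma$.

At distance $\delta$ from the box we therefore have $f_0\ge2h^*-C\delta-C\delta^2$ for a constant $C$, while $f_3=\delta^2$. Taking $u_1=u_2=0$ and $u_3\to\infty$ in (1) gives $z^*_{\rm COP}=z^*$. □

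Consequently, unless $\mathrm{NP}=\mathrm{coNP}$, no condition in NP or in coNP characterizes copositive exactness. This excludes, for instance, a single copositivity test on a matrix computed from the data in polynomial time.

The Lagrangian lower bound is the usual norm-maximization argument, included for completeness.

**Proposition 5.1.** *LAG is NP-hard for one-ball problems, and under ETH it cannot be decided in time $2^{o(p)}L^{O(1)}$.*

**Proof.** Given a 3-SAT formula with $m$ variables and $c$ clauses, minimize $-\|\sigma\|^2$ subject to $\|\sigma\|^2\le m+1$, $\sigma\in[-1,1]^{m+1}$, $\sigma_0\ge0$ and (5). A finite dual value requires $u_1\ge1$, and evaluation at $\sigma=0$ then bounds it by $-(m+1)$. This bound is attained with $u_1=1$ and all other multipliers zero. The primal value is $-(m+1)$ exactly when the formula is satisfiable. Finally, $p=O(m+c)$. □

## 6 The limit of the approximation hierarchy

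Let $n\ge1$ and $\Upsilon=\mathbb R^{p+1}_+\times\mathbb R^n$. For a symmetric matrix $M$ of order $p+1+n$, let $q_M(z,x)$ be its quadratic form, and put

$$
p_M(y,x)=q_M\big((y_0^2,\dots,y_p^2),x\big).
$$

The matrix $M$ is *$\Upsilon$-copositive* if $q_M\ge0$ on $\Upsilon$. Following Parrilo [23], Section 6 of [8] approximates these matrices by the increasing cones

$$
\mathcal K_d=\{M:\ (\|y\|^2+\|x\|^2)^d\,p_M(y,x)\text{ is s.o.s.}\}.
$$

Without free variables, such cones miss only boundary matrices; see [19] for examples. With free variables $p_M$ is no longer homogeneous, and interior matrices can be missed too. Nishijima [22] uses a related inhomogeneous-multiplier obstruction over semidefinite cones. Here we identify the limit exactly.

Call a quadratic form in $(z,\lambda)\in\mathbb R^{p+1}\times\mathbb R$ *decomposable* if it is a positive semidefinite form plus $z^\top Nz$, with $N$ entrywise nonnegative. Call it *strictly decomposable* if the first summand can be chosen positive definite.

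**Lemma 6.1.** *If $q_M(z,\lambda v)$ is strictly decomposable for every unit vector $v\in\mathbb R^n$, then $M\in\mathcal K_d$ for some $d$.*

**Proof.** We first record a matrix form of Reznick's theorem [25]. Let $T$ be a symmetric matrix of even polynomials that is positive definite on the unit sphere. By the theorem of Scherer and Hol [27], $T=C^\top C$ on the sphere for some polynomial matrix $C$. Averaging over $\pm v$ gives $T=C_0^\top C_0+C_1^\top C_1$ there, with $C_0$ even and $C_1$ odd. For large $l$, both $\|x\|^{2l}C_0(x/\|x\|)$ and $\|x\|^{2l+1}C_1(x/\|x\|)$ are polynomial. Hence

$$
\|x\|^{2d}\,T(x/\|x\|)=\tilde C(x)^\top\tilde C(x) \tag{8}
$$

for every large $d$, with $\tilde C$ polynomial.

By the hypothesis and Finsler's lemma, for each unit $v$ there are an entrywise positive symmetric $N$ and a number $\tau$ such that

$$
T:=M-(N\oplus O)+\tau\,\big(O\oplus(I-vv^\top)\big)\succ O .
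$$

These requirements are convex in $(N,\tau)$, open, and unchanged under $v\mapsto-v$. A partition of unity, averaging over $\pm v$, and uniform polynomial approximation let us choose $N(v)$ and $\tau(v)$ as even polynomials.

For $x\ne0$, put $v=x/\|x\|$ and $z=(y_0^2,\dots,y_p^2)$. Since $(I-vv^\top)x=0$,

$$
p_M(y,x)=(z,x)^\top T(v)\,(z,x)+\sum_{i,j}N_{ij}(v)\,y_i^2y_j^2 .
$$

Applying (8) to $T$ and to each $N_{ij}$ shows that $\|x\|^{2d_1}p_M$ is s.o.s. for some $d_1$.

Next, $q_M$ is positive on $\Upsilon\setminus\{0\}$. Completing the square in $x$ writes it as a positive semidefinite form plus a strictly copositive form in $z$. By Pólya's theorem, the latter has nonnegative coefficients after multiplication by some power $(\sum_i z_i)^{d_2}$. Hence $\|y\|^{2d_2}p_M$ is s.o.s.

Every term in the binomial expansion of $(\|y\|^2+\|x\|^2)^{d_1+d_2}$ is an s.o.s. multiple of $\|x\|^{2d_1}$ or of $\|y\|^{2d_2}$. Therefore $M\in\mathcal K_{d_1+d_2}$. □

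**Theorem 6.1.** *The closure of $\bigcup_d\mathcal K_d$ is*

$$
\mathcal L=\{M:\ q_M(z,\lambda v)\text{ is decomposable for every unit vector }v\in\mathbb R^n\}.
$$

*It equals the cone of $\Upsilon$-copositive matrices if and only if $p\le3$, and in that case so does $\mathcal K_0$.*

**Proof.** If $M\in\mathcal L$, then Lemma 6.1 applies to $M+\varepsilon I$ for every $\varepsilon>0$.

Conversely, let $M\in\mathcal K_d$. Give $y$ weight $1$ and $x$ weight $2$, so that $p_M$ is weighted homogeneous of degree $4$. The part of highest weight of an s.o.s. polynomial is s.o.s., so $\|x\|^{2d}p_M$ is s.o.s. Substitute $x=\lambda v$. Each squared polynomial is then divisible by $\lambda^d$, as one sees by repeatedly setting $\lambda=0$.

Hence $p_M(y,\lambda v)$ is a sum of squares of linear combinations of $\lambda$ and the $y_iy_j$. Averaging over sign changes of the $y_i$ leaves squares of linear forms in $(y_0^2,\dots,y_p^2,\lambda)$, plus a nonnegative combination of the $y_i^2y_j^2$. So $M\in\mathcal L$.

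The decomposable forms make up a closed cone, because the two closed cones being added contain no nonzero opposite elements. Thus $\mathcal L$ is closed, which proves the first assertion.

By [8, Lemma 2.1], a $\Upsilon$-copositive form is a positive semidefinite form plus a copositive form in $z$. If $p+1\le4$, Diananda's theorem [12] writes the latter as a positive semidefinite form plus one with nonnegative coefficients. Then $M\in\mathcal K_0$. For $p\ge4$, use the following example, padded with zeros. □

**Example 6.1 (One free variable prevents convergence).** Let $C$ be the adjacency matrix of the five-cycle, let $E$ be the all-ones matrix, and put $T_\gamma=\gamma(I+C)-E$. This matrix is copositive exactly when $\gamma\ge2$. It is a sum of a positive semidefinite and a nonnegative matrix exactly when $\gamma\ge\sqrt5$ [10]. For $2<\gamma<\sqrt5$, the matrix $T_\gamma\oplus I_n$ is therefore strictly $\Upsilon$-copositive. Setting $\lambda=0$ shows that it lies outside $\mathcal L$.

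The matrices arising from (P) have additional structure. Let $M(u,\mu)$ be the matrix of the form

$$
h(t,x)+u_3\|Bx+s-tb\|^2,\qquad z=(t,s),
$$

where $h$ is the homogenization of $f_0+u_1f_1+u_2f_2-\mu$. The bound at level $d$ is

$$
z_d=\sup\{\mu:\ M(u,\mu)\in\mathcal K_d\text{ for some }u\ge0\}\le z^*_{\rm COP}.
$$

**Proposition 6.1.** *If (P) is feasible and (D) holds, then $z_d\to z^*_{\rm COP}$.*

**Proof.** Let $\mu<z^*_{\rm COP}$. Mix a nearly optimal multiplier in (1) with a small proportion of a point of $U$. This gives $u_1,u_2\ge0$ and $\delta>0$ with $h(1,x)\ge\delta(1+\|x\|^2)$ whenever $Bx\le b$. That polyhedron is nonempty, so $h$ is positive on the nonzero points of $\{(t,x):t\ge0,\ Bx\le tb\}$.

Fix a unit vector $v$. Let $\ell_0,\dots,\ell_p\in\mathbb R^2$ be the coefficient vectors of the components of $z(t,\lambda)=(t,\ tb-\lambda Bv)$. We claim that

$$
h(t,\lambda v)-z(t,\lambda)^\top N\,z(t,\lambda)
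$$

is positive definite for some entrywise nonnegative $N$.

Otherwise, separation gives a nonzero $2\times2$ matrix $X=Y^\top Y$ with all $\ell_i^\top X\ell_j\ge0$, whose inner product with the matrix of $h(t,\lambda v)$ is nonpositive. The planar vectors $Y\ell_i$ have pairwise nonnegative inner products, so after a rotation of $Y$ they lie in $\mathbb R^2_+$. Both rows of $Y$ then satisfy $z(t,\lambda)\ge0$. The inner product in question is the sum of the values of $h(t,\lambda v)$ at these rows, and this sum is positive. This contradiction proves the claim.

By Finsler's lemma, $q_{M(u,\mu)}(z,\lambda v)$ is strictly decomposable for large $u_3$. It remains so for nearby $v$ and larger $u_3$. By compactness, one value of $u_3$ serves for all $v$. Lemma 6.1 now gives $z_d\ge\mu$ for some $d$. □

**Remark 6.1 (Assumption (D) cannot be omitted).** Minimize $x^\top T_\gamma x$ over $x\in\mathbb R^5_+$, with $2<\gamma<\sqrt5$ and $f_1=f_2=-1$, and add a sixth, free variable $x_6$ that occurs nowhere. Then $z^*_{\rm COP}=z^*=0$ by [8, Lemma 4.2]. If $M(u,\mu)\in\mathcal K_d$, the coefficient of $x_6^{2d}$ shows that $p_{M(u,\mu)}$ is s.o.s. Setting $y_0=0$ and $x_i=y_i^2$ for $i\le5$, and averaging over signs, would make $T_\gamma$ a sum of a positive semidefinite and a nonnegative matrix. Hence $z_d=-\infty$ for every $d$.
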